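# How Many Quasi-convex Components Does a Function Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error bounds of incremental methods for minimizing a sum of quasi-convex functions grow with the number of components. We ask how small this number can be made for a given objective. In one variable two components are enough for any such sum, and for smooth functions of $n$ variables $n+1$ are known to be enough. We show that no such bound holds for nonsmooth functions of two variables, and we find the exact order of growth for piecewise affine ones. With $N$ edges, at most $\Delta$ of which meet at a point, the worst-case number of components is $\Theta(\sqrt{N\Delta})$. We also find the exact smoothness threshold. A Lipschitz gradient guarantees $n+1$ components, whereas under any weaker modulus of continuity for the gradient the least number takes every value $1,2,\dots,\infty$. Some simple functions, such as $\min\{x_3,x_1x_2\}$, are not finite sums of continuous quasi-convex functions at all. By contrast, a sum of Lipschitz concave-convex ratios can always be rewritten, up to a constant, with $n+1$ ratios.

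## 1 Introduction

Many models in optimization have the form
$$\min_{x\in X}\ f(x):=\sum_{i=1}^m f_i(x),\tag{1.1}$$
where $X\subseteq\mathbb R^n$ is convex. If the components $f_i$ are convex, then so is $f$, and the splitting serves only to make iterations cheaper [9]. If they are quasi-convex, then $f$ need not be, and the splitting carries all the structure of the problem.

Hu, Yu and Yang [7] introduced incremental subgradient methods for the quasi-convex case, motivated by the sum of ratios problem. They proved convergence when the components share a minimizer and satisfy a Hölder condition. Both the work per cycle and their error bounds increase with $m$. This raises a question about the model itself: is a large $m$ a property of the objective, or only of the way it has been written?

The available results suggest the latter. A continuous quasi-convex function on a compact interval has bounded variation, so by Jordan's theorem any finite sum of such functions is a sum of two monotone ones. In $n$ variables, Pedramfar, Khanna, Quinn and Aggarwal [11, Theorem 22] write every smooth function on a cube, with Hessian bounded below, as a sum of $n+1$ quasi-convex functions.

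Other work treats neighbouring questions. Zaffaroni [13] records the characterization of sums of quasi-convex functions as an open problem and studies it for radiant functions. Debreu and Koopmans [4] ask when a separable sum is itself quasi-convex. In numerical integration, functions are expanded in indicators of convex sets [2, 10], but there the total weight is measured and the number of terms is unrestricted. We know of no earlier result showing that the number of quasi-convex components can be unbounded in a fixed dimension.

This paper studies the least number of components, which we call the *rank*, under the following hypothesis:

- $X\subseteq\mathbb R^n$ is compact and convex with nonempty interior, and $n\ge2$.

Our first main result concerns piecewise affine functions on a square, with $N$ edges and at most $\Delta$ edges at a vertex. Every such function is a sum of at most $10\sqrt{N\Delta}+3$ Lipschitz quasi-convex functions, and some need at least $\sqrt{N\Delta}/34$ continuous ones (Theorem 3.2). The lower bound holds because every concave edge must be covered by level curves of the components. The same principle decides whether the minimum of two smooth functions has finite rank near a nondegenerate point (Theorem 3.1).

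The upper bound combines a new covering lemma for segments, based on the Erdős–Szekeres theorem [6], with Afriat's construction of utility functions [1], smoothed as in [3]. Counting components in this way resembles counting the rationales of a choice function [8].

Our second main result concerns differentiable functions. The bound $n+1$ is attained, and the Lipschitz continuity of the gradient behind it cannot be replaced by any weaker modulus of continuity (Theorem 3.3). This remains true if discontinuous and quasi-concave components are allowed.

We do not characterize all functions of finite rank, and we do not determine the order of growth for piecewise affine functions when $n\ge3$. Example 3.2 shows that the square-root law fails in high dimension.

Section 2 collects definitions and elementary lemmas. Section 3 proves the results on rank. Section 4 compares them with the sum of ratios problem.

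## 2 Notations and preliminary results

A function $q:X\to\mathbb R$ is quasi-convex if all the sets ${\rm lev}_{<c}q:=\{x\in X:q(x)<c\}$ are convex. A function $f$ is *weakly convex* if $f+\frac\rho2\|\cdot\|^2$ is convex for some $\rho\ge0$. We often write $x=(y,s)\in\mathbb R^{n-1}\times\mathbb R$, and the words "above", "below" and "vertical" refer to $s$. The letter $C$ denotes a constant that may change from line to line.

**Definition 2.1.** The *rank* ${\rm rk}(f)$ of $f:X\to\mathbb R$ is the least $m\geq 1$ such that $f$ is a sum of $m$ continuous quasi-convex functions on $X$. It is $\infty$ if there is no such $m$. The *Lipschitz rank* ${\rm rk}_L(f)$ is defined in the same way with Lipschitz components.

If the components must be Hölder continuous of some order $p\in(0,1]$, the least number lies between ${\rm rk}(f)$ and ${\rm rk}_L(f)$. Our lower bounds are for ${\rm rk}$ and our upper bounds are for ${\rm rk}_L$, so they cover every such $p$.

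The first lemma is a form of the decomposition in [11, Theorem 22].

**Lemma 2.1.** *If $f$ is Lipschitz and weakly convex on $X$, then ${\rm rk}_L(f)\le n+1$.*

*Proof.* Let $X\subseteq[-R,R]^n$, and let $f+\frac\rho2\|\cdot\|^2$ be convex. Then
$$f(x)=\Big(f(x)+\frac\rho2\|x\|^2-\rho R\sum_{i=1}^nx_i\Big)+\sum_{i=1}^n\rho\Big(Rx_i-\frac{x_i^2}2\Big).$$
The first term is convex. Each of the others is a nondecreasing function of one coordinate. ∎

**Definition 2.2.** A continuous quasi-convex function $q$ *touches* a hyperplane $H$ at $x\in H\cap X$ if ${\rm lev}_{<q(x)}q$ is disjoint from $H$ and has $x$ in its closure. If $H$ is not vertical, $q$ touches *from below* or *from above* according to the side of $H$ on which this convex set lies.

**Lemma 2.2.** *Let $q$ be continuous and quasi-convex on $X$.*

(i) *The points at which $q$ touches a given hyperplane $H$ form a closed convex set, on which $q$ is constant.*

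(ii) *Suppose that $q$ touches $H$ at $x$ and $H'$ at $x'$, both from below. Then it is impossible that $x'$ is strictly above $H$ and $x$ is strictly above $H'$. The same holds with "below" and "above" interchanged.*

*Proof.* (i) We may assume that $H$ meets $X$. With $c:=\min_{H\cap X}q$, the set in question is $H\cap{\rm cl}({\rm lev}_{<c}q)$.

(ii) By symmetry, let $q(x')\le q(x)$. Then $x'\in{\rm cl}({\rm lev}_{<q(x')}q)\subseteq{\rm cl}({\rm lev}_{<q(x)}q)$, so $x'$ lies on or below $H$. ∎

We also need a standard consequence of the argument of Erdős and Szekeres [6].

**Lemma 2.3.** *A real sequence of length $k$ can be partitioned into at most $\sqrt{2k}$ subsequences, each nondecreasing or nonincreasing.*

*Proof.* We show by induction that $t$ subsequences suffice when $k<(t+1)(t+2)/2$. The case $t=0$ is trivial. Label each term by the length of the longest strictly decreasing subsequence ending at it. Terms with equal labels form a nondecreasing subsequence, so we are done if all labels are at most $t$. Otherwise we remove a decreasing subsequence of length $t+1$, which leaves fewer than $t(t+1)/2$ terms. Finally, take $t=\lfloor\sqrt{2k}\rfloor$. ∎

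## 3 Quasi-convex decompositions and rank analysis

We first identify what a concave kink of $f$ forces on its components. We then apply this to piecewise affine functions. Differentiable functions need a different argument and are treated last.

### 3.1 Functions with concave creases

**Definition 3.1.** A $C^2$ hypersurface $\Sigma\subseteq{\rm int}X$ is a *concave crease* of $f$ if every point of $\Sigma$ has a neighbourhood $\Sigma'$ in $\Sigma$ with the following property. There are a vector $e$ transversal to $\Sigma'$ and constants $c_0,t_0>0$ such that
$$f(x+te)+f(x-te)-2f(x)\le-c_0t\qquad\text{for } x\in\Sigma',\ 0<t<t_0.\tag{3.1}$$

We write $T_x$ for the affine tangent hyperplane of $\Sigma$ at $x$. The next lemma is the basis of the lower bounds in Sections 3.1 and 3.2.

**Lemma 3.1.** *Let $f=\sum_{i=1}^mq_i$, with each $q_i$ continuous and quasi-convex, and let $\Sigma$ be a concave crease of $f$. Then the points $x$ at which some $q_i$ touches $T_x$ are dense in $\Sigma$.*

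*Proof.* Suppose that an open piece of $\Sigma$ contains no such point. Shrink it so that (3.1) holds on it. In affine coordinates with $e$ as the last basis vector, we may take it to be the graph of a $C^2$ function $\gamma$ over an open ball $D\subseteq\mathbb R^{n-1}$.

Fix $q=q_i$ and put $Q(y,s):=q(y,\gamma(y)+s)$. We claim that every open ball $D_0\subseteq D$ contains an open ball $D_1$ such that, for each nonnegative $w\in C_c^\infty(D_1)$,
$$\int\big(Q(y,t)+Q(y,-t)-2Q(y,0)\big)w(y)\,dy\ge-Ct^2\quad\text{for small }t>0.\tag{3.2}$$
Granting the claim, apply it successively to $q_1,\dots,q_m$, and choose $w\ne0$ supported in the last ball. The sum of the inequalities (3.2) then contradicts (3.1). We prove the claim in two cases.

*Case 1: $T_x$ misses ${\rm lev}_{<q(x)}q$ for every $x$ in the graph over $D_0$.* Since $q$ does not touch $T_x$ at $x$, each such $x$ is a local minimizer of $q$. There are only countably many local minimum values, because each is the minimum over a ball with rational centre and radius. By continuity, $q$ is therefore constant on the graph over $D_0$. Near any point of this graph, $q$ is at least that constant. Hence the integrand in (3.2) is nonnegative for a small ball $D_1$ and small $t$.

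*Case 2: $q(a)<q(x_0)$ for some $x_0$ in the graph over $D_0$ and some $a\in T_{x_0}\cap X$.* Moving $a$ slightly towards $x_0$, we may assume that $a\in{\rm int}X$. Choose small disjoint balls about $a$ and $x_0$ such that all values of $q$ on the first are less than all its values on the second.

Let $x,x'$ be near $x_0$, with the direction of $x'-x$ near that of $x_0-a$. Then $x$ lies between $x'$ and a point of the first ball, so $q(x)\le q(x')$.

Translate and rotate the $y$-coordinates so that $x_0$ lies over $0$ and $x_0-a$ projects onto the positive first axis. Write $y=(z,y')$ with $z\in\mathbb R$. Since $x_0-a$ is tangent to $\Sigma$, there are $r,L>0$ such that, in the box $|z|,\|y'\|,|s|\le2r$,
$$Q(z_1,y',s_1)\le Q(z_2,y',s_2)\quad\text{whenever } z_2-z_1\ge L|s_2-s_1|.\tag{3.3}$$
Let $D_1$ be the ball of radius $r$ about $0$, with $r$ small enough that $D_1\subseteq D_0$. Fix $y'$ and define
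$$h_c(s):=\max\big(\{-2r\}\cup\{z\in[-2r,2r]:Q(z,y',s)\le c\}\big),\qquad W(z):=\int_{-\infty}^zw(u,y')\,du.$$
By (3.3), $h_c$ is $L$-Lipschitz. If $|q|\le M$, the layer-cake formula gives
$$\int Q(z,y',s)w(z,y')\,dz=MW(r)-\int_{-M}^MW(h_c(s))\,dc.$$
It is thus enough to prove, uniformly in $c$ and $y'$, that
$$W(h_c(t))+W(h_c(-t))-2W(h_c(0))\le Ct^2.\tag{3.4}$$

Let $t$ be small, with $Lt<r/2$. If $|h_c(0)|\ge3r/2$, the left side of (3.4) is zero. Otherwise $z_\pm:=h_c(\pm t)$ lie in $(-2r,2r)$ and satisfy $Q(z_\pm,y',\pm t)\le c$.

Put $\bar z:=(z_++z_-)/2$. Since $|z_+-z_-|\le2Lt$ and $\gamma\in C^2$, the midpoint of the two corresponding points of $X$ is $(\bar z,y',\gamma(\bar z,y')+s)$ with $|s|\le Ct^2$. Quasi-convexity gives
$$\bar z\le h_c(s)\le h_c(0)+Ct^2.$$
As $W$ is smooth and nondecreasing,
$$W(z_+)+W(z_-)\le2W(\bar z)+Ct^2\le2W(h_c(0))+Ct^2.$$
This proves (3.4), and hence the lemma. ∎

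For flat creases, the conclusion holds at every point.

**Lemma 3.2.** *Let $f=\sum_{i=1}^m q_i$ be as in Lemma 3.1.*

(i) *If a concave crease of $f$ lies in a hyperplane $H$, then at every point of its closure some $q_i$ touches $H$.*

(ii) *Let $n=2$, and let finitely many open segments issuing from a point $v$ in distinct directions be concave creases of $f$. Then each segment can be assigned a component that touches its line at $v$, in such a way that no component is assigned more than twice.*

*Proof.* By Lemmas 3.1 and 2.2(i), $m$ closed convex touching sets cover a dense subset of the crease. They therefore cover its closure, which proves (i).

In (ii), the closure of each segment is covered by $m$ closed intervals. One of them contains a nondegenerate initial part $[v,v']$, and we assign the corresponding component $q_i$. Since $q_i$ is constant on $[v,v']$, this part lies in the boundary of ${\rm lev}_{<q_i(v)}q_i$. The boundary of a planar convex set contains segments issuing from $v$ in at most two directions. ∎

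**Example 3.1.** Let $X=[-1,1]^2$ and $\theta_j=(1,j)$, and put
$$f_j(x):=\max\{\min\{\langle\theta_j,x\rangle,0\},-1\},\qquad j=1,\dots,m.$$
These functions are Lipschitz and quasi-convex, and they have the common minimizer $(-1,0)$. Thus they satisfy both assumptions of [7]. Their sum has $2m$ concave creases issuing from the origin, so its rank is exactly $m$ by Lemma 3.2(ii).

In the same way, the Lipschitz concave function $\sum_{j\ge1}2^{-j}\min\{\langle\theta_j,x\rangle,0\}$ has infinite rank, although its negative has rank one.

The maximum of two $C^2$ functions is weakly convex, so its rank is at most $n+1$. For the minimum, the answer depends on the curvature of the crease.

**Theorem 3.1.** *Let $g,h$ be $C^2$ near $x_0$, with $g(x_0)=h(x_0)$ and $\nabla g(x_0)\ne\nabla h(x_0)$. Let $A$ be the restriction of $\nabla^2(g-h)(x_0)$ to the orthogonal complement of $\nabla(g-h)(x_0)$, and let $f:=\min\{g,h\}$.*

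(i) *If $A$ is positive or negative definite, then ${\rm rk}_L(f)\le n+2$ on some ball about $x_0$.*

(ii) *If $A$ is indefinite, then ${\rm rk}(f)=\infty$ on every ball about $x_0$.*

*Proof.* (i) Interchanging $g$ and $h$ if necessary, assume that $A$ is positive definite. Put $\varphi:=g-h$. On a small ball, $\nabla^2\varphi$ is positive definite on $\nabla\varphi^\perp$. Hence $\varphi$ has no interior maximum along any segment, and so it is quasi-convex. Now write $f=h+\min\{\varphi,0\}$ and apply Lemma 2.1 to $h$.

(ii) Since $f=\frac12(g+h-|g-h|)$, the set $\Sigma=\{g=h\}$ is a concave crease near $x_0$. Write it as the graph of a function $\gamma$ over a small ball. As $A$ is indefinite, $\gamma$ is strictly convex along an open set of directions and strictly concave along another.

Let $q$ be continuous and quasi-convex, and consider the points $x\in\Sigma$ at which $q$ touches $T_x$ from below. If they were dense in an open piece of $\Sigma$, two of them would have projections differing by a direction of strict convexity. Each would then be strictly above the tangent hyperplane at the other, contrary to Lemma 2.2(ii). So these points form a nowhere dense set.

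The directions of strict concavity give the same conclusion for touching from above. A finite union of nowhere dense sets is not dense, so Lemma 3.1 rules out any finite decomposition. ∎

In particular, $\min\{x_3,x_1^2+x_2^2\}$ has finite rank near the origin, and $\min\{x_3,x_1x_2\}$ does not.

### 3.2 Piecewise affine functions

Let $X=[0,1]^2$. We denote by $\mathcal P(N,\Delta)$ the class of continuous functions $f$ on $X$ for which there are at most $N$ closed segments, called *edges*, with the following properties:

- two edges are either disjoint or meet only in a common endpoint;
- no point belongs to more than $\Delta$ edges;
- $f$ is locally affine off the edges.

By Lemma 3.2, a decomposition must cover the concave edges by level curves. We first describe collections of segments that one component can serve.

**Definition 3.2.** Let $\sigma_1,\dots,\sigma_k$ be pairwise disjoint, closed, non-vertical segments, listed in order of nondecreasing slope. Let $[l_j,r_j]$ be the projection of $\sigma_j$ onto the horizontal axis. The list is a *monotone family* if the sequences $(l_j)$ and $(r_j)$ are both nondecreasing or both nonincreasing.

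**Lemma 3.3.** *For every monotone family there are a Lipschitz quasi-convex function $q$ on $\mathbb R^2$ and a number $\mu>0$ with the following properties.*

(a) *The function $-q$ is weakly convex.*

(b) *If a line with unit direction $v$ crosses a segment of the family with unit normal $\nu$, then the slope of $-q$ along the line jumps up there by at least $\mu|\langle\nu,v\rangle|$.*

*Proof.* Reflecting in the horizontal axis and reversing the list if necessary, we may assume that $(l_j)$ and $(r_j)$ are nondecreasing. Let $\ell_j$ be the affine function whose graph contains $\sigma_j$. We first show that
$$\text{for some } j,\text{ each segment lies on the graph of }\ell_j\text{ or strictly above it.}\tag{3.5}$$

For $i<j$, the difference $\ell_j-\ell_i$ is nondecreasing. Define two relations on such pairs:

- $R(i,j)$ holds if $\ell_j\equiv\ell_i$, or if $\ell_j>\ell_i$ on $[l_j,\infty)$;
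- $L(i,j)$ holds if $\ell_j\equiv\ell_i$, or if $\ell_i>\ell_j$ on $(-\infty,r_i]$.

Both relations are transitive, because $(l_j)$ and $(r_j)$ are nondecreasing. At least one of them holds for each pair. Otherwise $\ell_j-\ell_i$ would be a nonzero function that is nonpositive at $l_j$ and nonnegative at $r_i$. It would then be strictly increasing and vanish at a point of $[l_j,r_i]$, so $\sigma_i$ and $\sigma_j$ would meet.

Let $j$ be the largest index such that $L(i,j)$ holds for all $i<j$. Suppose that $R(j,j')$ fails for some $j'>j$, and take the least such $j'$. Then $L(j,j')$ holds, and so $L(i,j')$ holds for all $i\le j$. For $j<i<j'$ we have $R(j,i)$, so $R(i,j')$ fails and $L(i,j')$ holds. This contradicts the maximality of $j$. Hence $R(j,j')$ holds for all $j'>j$, which proves (3.5).

Remove the segments lying on the line given by (3.5), and repeat with the remaining family. Number the resulting lines $1,\dots,d$ in reverse order. Let $S_j$ be the union of the segments on line $j$, and let $\lambda_j$ be an affine function on $\mathbb R^2$ that vanishes on this line and is negative above it. Then
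$$\lambda_j<0\ \text{ on }S_i\qquad\text{for } i<j.$$

We now use Afriat's construction. Put $g_1:=\lambda_1$, $\mu_1:=1$ and $c_1:=0$. Given $g_{j-1}$, choose $c_j>\max_{S_j}g_{j-1}$. Then choose $\mu_j>0$ so large that $\mu_j\lambda_j+c_j<g_{j-1}$ on $S_1\cup\dots\cup S_{j-1}$, and put
$$g_j:=\max\{g_{j-1},\mu_j\lambda_j+c_j\}.$$
For every $j$, the convex function $g_d$ equals $\mu_j\lambda_j+c_j$ on a neighbourhood of $S_j$. Let $g$ be its convolution with an even mollifier of small support. Then $g$ has the same property, and it is convex, Lipschitz and smooth with bounded Hessian.

Define
$$q:=\sum_{j=1}^d\min\{g,c_j\}.$$
This is a nondecreasing Lipschitz function of $g$, so it is quasi-convex and Lipschitz. Each term $\max\{-g,-c_j\}$ of $-q$ is weakly convex, which gives (a) and shows that no term has a downward jump of slope. Near $S_j$, the $j$th term equals $\mu_j\max\{-\lambda_j,0\}-c_j$. This gives (b) with $\mu=\min_j\mu_j\|\nabla\lambda_j\|$. ∎

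Lemma 2.3 does not directly partition a set of segments into monotone families, because their projections may be nested. The next lemma overcomes this by cutting the segments, at the cost of a constant factor only.

**Lemma 3.4.** *Any $k$ pairwise disjoint, closed, non-vertical segments can be covered by at most $6\sqrt{2k}$ monotone families of subsegments.*

*Proof.* List the segments by nondecreasing slope, with projections $[l_j,r_j]$. Apply Lemma 2.3 separately to $(l_j)$ and to $(r_j)$, and extend each subsequence to a monotone function on $\{1,\dots,k\}$. This gives nondecreasing functions $\alpha_1,\dots,\alpha_u$ and nonincreasing functions $\beta_1,\dots,\beta_d$, with $u+d\le2\sqrt{2k}$, whose values at $j$ include $l_j$ and $r_j$.

Sorting the values at each $j$ preserves monotonicity in $j$. We may therefore assume that $\alpha_1\le\dots\le\alpha_u$ and $\beta_1\le\dots\le\beta_d$. Define
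$$z_{ab}:=\max_i\min\{\alpha_a(i),\beta_b(i)\}.$$
This number is nondecreasing in $a$ and in $b$. It lies between $\alpha_a(j)$ and $\beta_b(j)$ for every $j$. Indeed, it is at least the smaller of the two, while $\min\{\alpha_a(i),\beta_b(i)\}$ is at most $\alpha_a(j)$ for $i\le j$ and at most $\beta_b(j)$ for $i\ge j$.

Cut $[l_j,r_j]$ at all the values $\alpha_a(j)$ and $\beta_b(j)$. We distribute the resulting intervals $[p,p']$, $p<p'$, according to the first of the following cases that applies.

1. *Both ends are $\alpha$-values.* The interval is $[\alpha_a(j),\alpha_{a+1}(j)]$ for some $a$. For fixed $a$, both ends are nondecreasing in $j$.

2. *Both ends are $\beta$-values.* The interval is $[\beta_b(j),\beta_{b+1}(j)]$ for some $b$. For fixed $b$, both ends are nonincreasing in $j$.

3. *$p=\alpha_a(j)$ and $p'=\beta_b(j)$.* Take the largest such $a$ and the smallest such $b$. Then
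$$b=\min\{b':\beta_{b'}(j)>\alpha_a(j)\},\qquad a=\max\{a':\alpha_{a'}(j)<\beta_b(j)\}.$$
Cut the interval at $z_{ab}$. For fixed $a$, the first formula shows that $b$ is nondecreasing in $j$, so both ends of $[\alpha_a(j),z_{ab}]$ are nondecreasing. For fixed $b$, the second shows that $a$ is nonincreasing in $j$, so both ends of $[z_{ab},\beta_b(j)]$ are nonincreasing.

4. *$p=\beta_b(j)$ and $p'=\alpha_a(j)$.* Take the largest such $b$ and the smallest such $a$. Then
$$b=\max\{b':\beta_{b'}(j)<\alpha_a(j)\},\qquad a=\min\{a':\alpha_{a'}(j)>\beta_b(j)\}.$$
Again cut at $z_{ab}$. As in case 3, both ends of $[z_{ab},\alpha_a(j)]$ are nondecreasing for fixed $a$, and both ends of $[\beta_b(j),z_{ab}]$ are nonincreasing for fixed $b$.

Discard the intervals of length zero. Each of the collections just described contains at most one interval for each $j$, so the corresponding subsegments are disjoint and form a monotone family. There are at most $3(u+d)\le6\sqrt{2k}$ families. ∎

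We can now determine the worst-case rank up to an absolute constant.

**Theorem 3.2.** *Let $\Delta\ge3$ and $N\ge2\Delta$. Then*
$$\frac{\sqrt{N\Delta}}{34}\ \le\ \max_{f\in\mathcal P(N,\Delta)}{\rm rk}(f)\ \le\ \max_{f\in\mathcal P(N,\Delta)}{\rm rk}_L(f)\ \le\ 10\sqrt{N\Delta}+3.$$

*Proof.* *Upper bound.* Rotate the coordinates so that no edge is vertical. By Vizing's theorem [12], the edges of a simple graph of maximum degree $\Delta$ can be partitioned into $\Delta+1$ matchings. Thus our edges split into $\Delta+1$ classes of pairwise disjoint segments. By Lemma 3.4 and the Cauchy–Schwarz inequality, they are covered by
$$m\le6\sqrt{2(\Delta+1)N}\le10\sqrt{N\Delta}$$
monotone families.

Let $q_1,\dots,q_m$ be the functions given by Lemma 3.3, with a common $\mu$. Let $L$ be a Lipschitz constant of $f$, and put
$$M:=2L/\mu,\qquad F:=f-M\sum_{i=1}^mq_i.$$
Choose $\rho$ so that $G:=\frac\rho2\|\cdot\|^2-M\sum_iq_i$ is convex.

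Consider a segment in ${\rm int}X$, with unit direction $v$, that is parallel to no edge and misses all their endpoints. Along it, $f$ is piecewise affine. At an edge with unit normal $\nu$, the gradient of $f$ changes by a multiple of $\nu$, so the slope of $f$ changes by at most $2L|\langle\nu,v\rangle|$. By Lemma 3.3, the slope of $G$ jumps up there by at least this amount.

Hence $f+G$ is convex along every such segment, and by continuity it is convex on $X$. Thus $F$ is Lipschitz and weakly convex. Lemma 2.1 gives ${\rm rk}_L(F)\le3$, and so ${\rm rk}_L(f)\le m+3$.

*Lower bound.* Put $k:=\lfloor\sqrt{N/(2\Delta)}\rfloor$. For $a,b\in\{1,\dots,k\}$, let
$$v_{ab}:=(a+\varepsilon b,\ a^2+2a\varepsilon b-\varepsilon^2b^2),$$
and let $H_{ab}$ be the line through $v_{ab}$ with slope $2a-2\varepsilon b$. For fixed $a$, these are points and tangents of a concave parabola. As $\varepsilon\to0$, they tend to points and tangents of the convex parabola $s=y^2$. Hence, for small $\varepsilon>0$:

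- (A) if $a\ne a'$, each of $v_{ab}$ and $v_{a'b'}$ is strictly above the line of the other;
- (B) if $b\ne b'$, each of $v_{ab}$ and $v_{ab'}$ is strictly below the line of the other.

These properties survive small rotations of the lines about their points. By a dilation and a translation, we place all the points in ${\rm int}X$.

Around the points $v_{ab}$, take disjoint small discs in ${\rm int}X$. In each disc, inscribe a convex $\Delta$-gon that has $v_{ab}$ in its interior. Choose $\Delta-2$ of its vertices so that their directions from $v_{ab}$ are very close to one direction of $H_{ab}$. Call the segments from $v_{ab}$ to these vertices *marked*.

Let $f$ be a pyramid of height one over each polygon, with apex over $v_{ab}$, and let $f$ be zero elsewhere. It has $2\Delta k^2\le N$ edges, so $f\in\mathcal P(N,\Delta)$. The relative interior of each marked segment is a concave crease.

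Suppose that $f$ is a sum of $m$ continuous quasi-convex functions. Assign a component to each of the $(\Delta-2)k^2$ marked segments by Lemma 3.2(ii), and fix one component $q$.

By (A) and Lemma 2.2(ii), the points $v_{ab}$ at which $q$ touches the line of a marked segment from below all have the same index $a$. By (B), those at which it does so from above have distinct indices $a$. Thus $q$ is assigned to marked segments at no more than $2k$ points, and to at most two at each. Therefore
$$m\ge\frac{(\Delta-2)k^2}{4k}\ge\frac\Delta{12}\cdot\frac12\sqrt{\frac N{2\Delta}}\ge\frac{\sqrt{N\Delta}}{34}.\qquad∎$$

**Remark 3.1.** For bounded vertex degree, the worst-case rank is of order $\sqrt N$. Without a bound on the degree, it is of order $N$. By the comment after Definition 2.1, neither order depends on the Hölder exponent required of the components.

The next example shows that the square-root law does not extend to all dimensions, even for sums of tent functions with disjoint supports.

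**Example 3.2.** Let $d=n-1$ be large. By Erdős [5], there is a graph on $d$ vertices with no clique or independent set of size greater than $t:=2\log_2d$.

For each vertex $a$, take the point $(e_a,0)\in\mathbb R^d\times\mathbb R$, where $e_a$ is a coordinate vector, and the hyperplane $s=\langle\theta_a,y\rangle$. Here the $b$th coordinate of $\theta_a$ is $0$ if $b=a$, is $-1$ if $b$ is adjacent to $a$, and is $1$ otherwise. Adjacent points lie strictly above each other's hyperplanes, and nonadjacent points lie strictly below.

Given a configuration of points and hyperplanes, form a new one from its $d$ images under the maps
$$(y,s)\mapsto\big(e_a+\varepsilon y,\ \varepsilon\langle\theta_a,y\rangle+\varepsilon^2s\big),\qquad a=1,\dots,d,$$
with $\varepsilon$ small. These maps preserve "above" and "below". Iterating gives $N=d^k$ points with hyperplanes, which realize the $k$th lexicographic power of the graph. Its cliques and independent sets have size at most $t^k$.

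Near each point, place a pyramid over a small simplex, so that one of its concave creases passes through the point and lies in the corresponding hyperplane. Let $f$ be the sum of these $N$ disjointly supported functions. By Lemma 3.2(i), at each of the points some component touches the hyperplane. By Lemma 2.2(ii), one component does so at no more than $2t^k$ points. Hence
$${\rm rk}(f)\ge\tfrac12N^{1-\log t/\log d},$$
and the exponent tends to $1$ as $n\to\infty$.

### 3.3 Differentiable functions

A differentiable function has no creases, so we need another obstruction. We show that, on a suitable disc, a quasi-convex function has second-order regularity at all frequencies outside one narrow cone.

For a Schwartz function $\psi$ on $\mathbb R^2$, write $\hat\psi(\xi)=\int\psi(x)e^{-i\langle\xi,x\rangle}dx$ and $\psi_r(x)=r^{-2}\psi(x/r)$.

**Lemma 3.5.** *Let $q$ be a real-valued quasi-convex function, not necessarily continuous, on an open disc $U_0\subseteq\mathbb R^2$. Let $0<\beta<\pi/4$. Then there are an open disc $U\subseteq U_0$, a closed double cone $\Gamma$ of half-angle $\beta$, and a bounded measurable function $Q$ on $\mathbb R^2$ equal to $q$ almost everywhere on $U$, with the following property. Whenever $\hat\psi\in C_c^\infty(\mathbb R^2\setminus\Gamma)$,*
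$$(Q*\psi_r)(x)=O(r^2)\quad\text{as } r\to0,\text{ for almost every } x.$$

*Proof.* If $q$ is constant on some disc, take $Q$ constant. Assume from now on that it is not.

*Step 1: localization.* Put $K_c:=\{x\in U_0:q(x)\le c\}$. Since $q$ is bounded above on triangles, some $K_c$ has an interior point. Let $c_*$ be the infimum of such $c$.

Suppose that $K_c=U_0$ for all $c>c_*$. Then $c_*$ is finite and $q\le c_*$. Moreover, $\{q<c_*\}$ contains no three noncollinear points. So $q$ is constant on a disc, which we have excluded. Hence some $K=K_c\ne U_0$ has an interior point.

Choose $z\in\partial K\cap U_0$ at which $K$ has a unique supporting line. Rotate the coordinates $(y,s)$ so that the outer normal there is $(0,1)$. Put $\tau:=\tan\beta$ and
$$V:=\{(y,s):s\le-\tau|y|\},\qquad\Gamma:=\{\xi:|\xi_1|\le\tau|\xi_2|\}.$$
For small $\rho>0$, the segment $S:=V\cap\{s=-\rho\}$ satisfies $z+S\subseteq{\rm int}K$. Take a disc $U\subseteq U_0\setminus K$ of diameter less than $\rho$, so close to $z$ that $U+S\subseteq K$.

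If $x,x'\in U$ and $x'-x\in V$, then $x'$ lies between $x$ and a point of $K$. Since $q(x)>c$, we obtain
$$q(x')\le q(x)\qquad\text{for } x,x'\in U\text{ with } x'-x\in V.\tag{3.6}$$
By comparison with one point above and one point below the centre of $U$, it follows that $q$ is bounded on a smaller disc. We rename this disc $U$.

*Step 2: level sets.* Let $c_-:=\inf_Uq$ and $c_+:=\sup_Uq$. For $c>c_-$, the set $(K_c\cap U)+V$ is convex, and by (3.6) it meets $U$ exactly in $K_c\cap U$. Its closure $H_c$ is the hypograph of
$$h_c(y):=\sup\{s'-\tau|y-y'|:(y',s')\in K_c\cap U\}.$$
This function is concave, with slope $\tau$ far to the left and slope $-\tau$ far to the right. The bounded function
$$Q:=c_+-\int_{c_-}^{c_+}\mathbf 1_{H_c}\,dc$$
equals $q$ almost everywhere on $U$.

For $|a|<\tau$, let $z_c(a)$ be the leftmost point at which $H_c$ has a supporting line of slope $a$. It is measurable in $(a,c)$, because $h_c(y)$ is monotone in $c$ and continuous in $y$.

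*Step 3: an integral formula.* For $|a|\le\tau$, put $v_a:=(1,a)$. The line $v_a^\perp$ lies in $\Gamma$, so $|\langle\xi,v_a\rangle|$ is bounded away from zero on the support of $\hat\psi$, uniformly in $a$. Hence $\psi=\partial_{v_a}^2\varphi_a$, where the Schwartz functions $\varphi_a$ satisfy $|\varphi_a(x)|\le C(1+\|x\|)^{-3}$ uniformly in $a$. In particular,
$$\int_{\mathbb R}\psi(x-tv_a)\,dt=0,\qquad\int_0^\infty t\,\psi(x-tv_a)\,dt=\varphi_a(x).\tag{3.7}$$
We claim that
$$(\mathbf 1_{H_c}*\psi_r)(x)=-\int_{-\tau}^\tau\varphi_a\Big(\frac{x-z_c(a)}r\Big)\,da.\tag{3.8}$$

By scaling, it suffices to treat $r=1$. Suppose first that $h_c$ is piecewise affine, with slopes $\tau=a_0>\dots>a_k=-\tau$ and vertices $z_1,\dots,z_k$. Up to a null set, $H_c$ is obtained from a half-plane with boundary slope $\tau$ by removing the disjoint wedges
$$\{z_j+tv_a:\ t>0,\ a_j<a<a_{j-1}\},\qquad j=1,\dots,k.$$
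The area element in a wedge is $t\,dt\,da$, so (3.7) gives (3.8).

In general, approximate $h_c$ by piecewise affine interpolants with the same two unbounded pieces. Their support points converge to $z_c(a)$ whenever the support point of slope $a$ is unique, that is, for all but countably many $a$. Dominated convergence gives (3.8).

*Step 4: the estimate.* Let $\kappa$ be the image of the finite measure $da\,dc$ under the map $(a,c)\mapsto z_c(a)$. Since $\int\psi=0$, formula (3.8) yields
$$|(Q*\psi_r)(x)|\le C\int\Big(1+\frac{\|x-z\|}r\Big)^{-3}\kappa(dz).$$
By the Hardy–Littlewood maximal inequality, for almost every $x$ there is a constant $C_x$ such that $\kappa(B(x,t))\le C_xt^2$ for all $t>0$. For such $x$, summing over dyadic annuli bounds the right side by a constant times $\sum_{j\ge0}2^{-3j}(2^jr)^2=2r^2$. ∎

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes only at $0$. Let $C^{1,\omega}(X)$ consist of the restrictions to $X$ of the $C^1$ functions on $\mathbb R^n$ that satisfy
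$$\|\nabla f(x)-\nabla f(x')\|\le C\omega(\|x-x'\|)$$
for some $C$. By concavity, $\omega(t)/t$ either is bounded or tends to infinity as $t\to0$.

**Theorem 3.3.** *Let $n\ge2$, and let $\omega$ be a modulus.*

(i) *If $\omega(t)/t$ is bounded, then every $f\in C^{1,\omega}(X)$ has ${\rm rk}_L(f)\le n+1$. If $f$ also has a strict local maximum in ${\rm int}X$, then ${\rm rk}(f)=n+1$.*

(ii) *If $\omega(t)/t\to\infty$ as $t\to0$, then for every $m\in\{1,2,\dots,\infty\}$ there is $f\in C^{1,\omega}(X)$ with ${\rm rk}(f)={\rm rk}_L(f)=m$. Moreover, on no ball is $f$ a sum of fewer than $m$ real-valued functions that are each quasi-convex or quasi-concave.*

*Proof.* (i) The upper bound follows from Lemma 2.1. Let $x_0\in{\rm int}X$, and suppose that $f=\sum_{i=1}^mq_i$ with $m\le n$ and each $q_i$ continuous and quasi-convex.

The open convex set ${\rm int}X\cap{\rm lev}_{<q_i(x_0)}q_i$ does not contain $x_0$, so it lies in some half-space $\{x:\langle g_i,x-x_0\rangle<0\}$. Choose $v\ne0$ orthogonal to $g_1,\dots,g_{m-1}$, with $\langle g_m,v\rangle\ge0$. Then $q_i(x_0+tv)\ge q_i(x_0)$ for all $i$ and all small $t>0$. So $x_0$ is not a strict local maximizer of $f$.

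(ii) We construct a function of the first two coordinates. By restriction to planes, it is then enough to treat $n=2$. Choose $\lambda_k\ge1$ such that
$$\lambda_{k+1}\ge4\lambda_k\quad\text{and}\quad\lambda_k\,\omega(1/\lambda_k)\ge4^k,$$
and put $a_k:=2^k\lambda_k^{-2}$. Take a set $\Theta$ of $m$ pairwise nonparallel unit vectors, countably infinite if $m=\infty$. Let $(\theta_k)$ be a sequence in $\Theta$ in which each element occurs infinitely often. Define
$$f(x):=\sum_{k\ge1}a_k\big(\lambda_k\langle\theta_k,x\rangle+\cos(\lambda_k\langle\theta_k,x\rangle)\big).$$

We have $a_k\lambda_k\le2^{-k}\omega(1/\lambda_k)$, so the series of gradients converges uniformly. At two points a distance $t$ apart, the gradients of the $k$th term differ by at most
$$2^{-k}\omega(1/\lambda_k)\min\{2,\lambda_kt\}\le2^{1-k}\omega(t).$$
Thus $f\in C^{1,\omega}(X)$. For each $\theta\in\Theta$, the terms with $\theta_k=\theta$ add up to a nondecreasing Lipschitz function of $\langle\theta,x\rangle$. Hence ${\rm rk}_L(f)\le m$.

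Suppose that $f=\sum_{i=1}^{m'}\pm q_i$ on a disc, where $m'<m$ and each $q_i$ is quasi-convex. Select $m'+1$ vectors from $\Theta$. Choose $\beta$ so small that no closed double cone of half-angle $\beta$ contains two of them. Applying Lemma 3.5 successively, we obtain cones $\Gamma_i$, functions $Q_i$, and a disc $U$ on which $f=\sum_i\pm Q_i$ almost everywhere.

One of the selected vectors, say $\theta$, lies in none of the cones $\Gamma_i$. Choose $\hat\psi\in C_c^\infty$ with $\hat\psi(\theta)=1$ and with support in $B(\theta,\frac12)\setminus\bigcup_i\Gamma_i$.

The function $f-\sum_i\pm Q_i$ vanishes almost everywhere on $U$ and grows at most linearly. Since $\psi$ decays rapidly, the convolution of this function with $\psi_r$ is $O(r^2)$ at each point of $U$. By Lemma 3.5,
$$(f*\psi_r)(x)=O(r^2)\quad\text{for almost every } x\in U.$$

Now take $k$ with $\theta_k=\theta$, and put $r=1/\lambda_k$. Convolution with $\psi_r$ annihilates the linear part of $f$ and every frequency of $f$ except $\lambda_k\theta$. Therefore
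$$|(f*\psi_r)(x)|=a_k/2=2^{k-1}r^2\quad\text{for every } x.$$
There are infinitely many such $k$, which is a contradiction. ∎

**Remark 3.2.** Take a modulus equal to $t\log(1/t)$ near zero. Then (ii) gives a function of infinite rank whose gradient is Hölder continuous of every order less than one. Adding $M\|x\|$, with $M$ larger than its Lipschitz constant, makes all its sublevel sets star-shaped about the origin. The result is a Lipschitz radiant function in the terminology of [13]. Since (ii) allows quasi-concave terms, this function is still not a finite sum of quasi-convex functions.

## 4 Application to sum of ratios problems

The principal application in [7] is the problem
$$\max_{x\in X}\ F(x):=\sum_{i=1}^m\frac{p_i(x)}{c_i(x)}.\tag{4.1}$$
We call $p/c$ an *admissible ratio* if $p$ is nonnegative and concave, $c$ is positive and convex, and both are Lipschitz on $X$. Such a ratio is quasi-concave, so (4.1) is an instance of (1.1) with $f=-F$. None of the large ranks found in Section 3 can occur for this instance.

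**Theorem 4.1.** *For $F:X\to\mathbb R$, the following are equivalent.*

(i) *Up to an additive constant, $F$ is a finite sum of admissible ratios.*

(ii) *$F$ is Lipschitz and $-F$ is weakly convex.*

(iii) *Up to an additive constant, $F$ is a sum of $n+1$ admissible ratios.*

*If $F$ has a strict local minimum in ${\rm int}X$, the number $n+1$ in (iii) cannot be reduced.*

*Proof.* (i)⇒(ii). Let $R=p/c$ be admissible. The map $(p,c)$ takes values in a rectangle $[0,A]\times[b,B]$ with $b>0$. On this rectangle, $\Phi(u,v):=u/v$ is smooth, nondecreasing in $u$ and nonincreasing in $v$. So $R$ is Lipschitz, and for $t\in[0,1]$,
$$\begin{aligned}R((1-t)x+tx')&\ge\Phi\big((1-t)(p,c)(x)+t\,(p,c)(x')\big)\\&\ge(1-t)R(x)+tR(x')-Ct(1-t)\|x-x'\|^2.\end{aligned}$$
This says that $-R+C\|\cdot\|^2$ is convex. Both properties pass to finite sums.

(ii)⇒(iii). Let $X\subseteq(-r,r)^n$. The function $\sum_{i=1}^n1/(r+x_i)$ is strongly convex on $X$. Hence, for large $M$,
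$$p(x):=F(x)-\sum_{i=1}^n\frac M{r+x_i}$$
is concave and Lipschitz. After adding a constant, it is also nonnegative. The required ratios are $p/1$ and the $n$ ratios $M/(r+x_i)$.

The implication (iii)⇒(i) is trivial. The last assertion follows by applying to $-F$ the lower bound argument of Theorem 3.3(i), which uses only the continuity and quasi-convexity of the components. ∎

**Remark 4.1.** Theorem 4.1 concerns representation, not computation, since evaluating the new numerator $p$ is as costly as evaluating $F$. It shows that the two models in [7] behave differently as $m$ grows. For admissible ratios, no new objectives appear beyond $m=n+1$, apart from additive constants. For general quasi-convex components, each increase of $m$ produces new objectives, even in the plane and even under the assumptions of [7].
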